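# A SHORT PROOF THAT CROSS-VALIDATION FINDS THE NUMBER OF COVARIATES IN KERNEL REGRESSION

Claude

*Autonomous unpublished manuscript*

Zhang (1991) showed that leave-one-out cross-validation of a kernel regression estimate selects the number of covariates consistently and efficiently, whether the true number is finite or infinite. We give a short proof that needs no asymptotic expansion of the criterion. Deleting one observation changes the criterion very little once the noise sum of squares is subtracted, so the difference stays close to its own mean. Two rough bounds on that mean then identify the model. The argument gives almost sure convergence and requires less smoothness.

**1. Introduction.** This paper concerns the choice of the number of covariates in nonparametric regression. In a linear model with finitely many relevant covariates, leave-one-out cross-validation overfits with a probability that does not vanish. Zhang [15] found that kernel regression behaves differently: a superfluous covariate slows the rate of convergence, and cross-validation detects this. His main result is the consistency of the selected number ([15], Theorem 3), from which he deduces efficiency ([15], Theorem 4). The proof rests on expansions of three measures of prediction error, with remainders controlled uniformly in the bandwidth and in a growing dimension. For these, [15] refers to the dissertation [14].

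Related consistency theorems for dependent data are due to Cheng and Tong [5] and Yao and Tong [13]. Yang [12] compares regression procedures by data splitting. Wager [11] gives a short argument for $K$-fold comparison of two procedures whose rates are assumed. As in [11], [12] and [15], we use the fact that the noise sum of squares cancels from comparisons. We replace the expansions by a stability argument, an approach that goes back to Devroye and Wagner [6] and Bousquet and Elisseeff [3] and is surveyed by Lei [10]. Nearest in method are Celisse and Mary-Huard [4], who bound moments of the leave-one-out error of nearest neighbor classifiers, and Avelin and Viitasaari [1], who treat a stabilized kernel regression estimate at a fixed bandwidth. The present problem requires a bound that is small relative to the excess risk, which can itself be far below $n^{-1/2}$.

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ be iid in $R^\infty\times R$, with $Y=m(X)+\varepsilon$. The error $\varepsilon$ is independent of $X$ and has mean $0$ and variance $\sigma^2$. The *sample* consists of the pairs numbered $1,\ldots,n$. Let $d_0\in\{1,2,\ldots,\infty\}$ be the number of leading coordinates on which $m$ depends. Write $f_d$ for the density of the first $d$ coordinates of $X$, and $m_d$ for the regression of $Y$ on them. A function on $R^d$ acts on a longer vector through its first $d$ coordinates. With a kernel $K_d$ and a bandwidth $h$, the estimate of [15] is

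$$
\hat m_d(x)=\frac1{D(x)}\sum_{j=1}^n Y_jK_d\Big(\frac{X_j-x}{h}\Big),\qquad D(x)=1+\sum_{j=1}^nK_d\Big(\frac{X_j-x}{h}\Big).
$$

Omitting $j=i$ from both sums gives $\hat m_{d(-i)}$. For a weight function $w_d$, the three criteria are

$$
M_n(d,h)=\mathbf E\big[(Y-\hat m_d(X))^2w_d(X)\mid\text{sample}\big],\qquad \Delta_n(d,h)=\mathbf EM_n(d,h),
$$

$$
\hat\Delta_n(d,h)=\frac1n\sum_{i=1}^n\big(Y_i-\hat m_{d(-i)}(X_i)\big)^2w_d(X_i).
$$

Section 2 derives consistency and efficiency from two lemmas. Section 3 adds an error probability and examines two of the assumptions, and Section 4 compares the proof with the original. The Appendix proves both lemmas in full.

**2. Consistency and efficiency of cross-validation.** Let $S_d\subset R^d$ be compact, and let $S_d^+$ be its neighborhood of some fixed positive radius. The constants $a,b>0$ and $C>1$ below do not depend on $d$. The bounds in (A) to (C) may depend on $d$ in any way.

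(A) For every $p\ge1$, $\mathbf E|Y|^p<\infty$, and the conditional mean of $|Y|^p$ given the first $d$ covariates is bounded on $S_d^+$.

(B) $f_d$ is differentiable with bounded gradient on $S_d^+$.

(C) $m_d$ is twice differentiable with bounded first and second derivatives on $S_d^+$.

(D) $a^d\le f_d\le b^d$ on $S_d^+$.

(E) $K_d$ is a continuously differentiable density supported on $\|u\|\le C^d$, and both $K_d(u)$ and $|\langle u,K_d'(u)\rangle|$ are at most $C^{d^2}$.

(F) $0\le w_d\le C$, and $w_d(x)=0$ unless the first $d$ coordinates of $x$ lie in $S_d$. The mean $\mu=\mathbf Ew_d(X)$ is the same for all $d$, and $w_d=w_4$ for $d\le4$.

These follow from the assumptions of Theorem 3 of [15], including the kernel bounds stated there after condition (E). We let those bounds grow because a density on a ball of fixed radius cannot stay bounded as $d\to\infty$. Our $\mu$ is Zhang's $\mathbf Ew_\infty(X)$.

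THE SELECTION RULE. Fix $0<C_1<C_2$ and $\delta_n\to0$, and put

$$
\Omega_n=\big\{(d,h):\ d\in\{1,2,\ldots\},\ d^2\le\delta_n\log n,\ C_1\le hn^{1/(d+4)}\le C_2\big\}.
$$

Let $(d(n),h(n))$, $(\bar d,\bar h)$ and $(\hat d,\hat h)$ be minimizers over $\Omega_n$ of $\Delta_n$, $M_n$ and $\hat\Delta_n$, respectively. This is equivalent to minimizing first in $h$ and then in $d$.

Define the excess risk $\rho$ and the approximation error $\beta_d\ge0$ by

$$
\rho(d,h)=\Delta_n(d,h)-\sigma^2\mu=\mathbf E(\hat m_d(X)-m(X))^2w_d(X),\qquad \beta_d^2=\mathbf E(m_d(X)-m(X))^2w_d(X),
$$

and let $\rho_n^*=\min_{\Omega_n}\rho$. We also spell out four conventions that [15] uses without listing them.

(G) $\int uK_d(u)\,du=0$; $\ \sigma^2\mu>0$; $\ \beta_d>0$ for $d<d_0$; and each finite $d\le d_0$ occurs in $\Omega_n$ for all large $n$.

In [15], the first makes the bias of order $h^2$, and the second makes the variance term positive. The third is the strict inequality by which underfitting is excluded in the proof of Theorem 1 there. The fourth makes the true model available for selection.

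Throughout, we write

$$k=n^{4/(d+4)}.$$

For a random or nonrandom $U$ and a nonrandom $t>0$, the notation $U\preceq t$ means that, for every $p\ge1$ and $\eta>0$,

$$\|U\|_p=(\mathbf E|U|^p)^{1/p}\le n^\eta t\quad\text{for all large }n,$$

uniformly over $(d,h)\in\Omega_n$ and any other index present. This is a moment form of the stochastic domination used in random matrix theory [7]. Assumptions (A) to (G) are in force from now on.

LEMMA 1. (i) $1/\rho(d,h)\preceq k$.

(ii) *For each fixed $d$,* $\ \sqrt{\rho(d,h)}-\beta_d\preceq k^{-1/2}$.

The proof is in the Appendix. These bounds already show that any choice with nearly optimal risk finds the right model.

THEOREM 1. *If $(d_n,h_n)\in\Omega_n$ and $\rho(d_n,h_n)=O(\rho_n^*)$, then $d_n\to d_0$. In particular, $d(n)\to d_0$.*

PROOF. For each finite $d\le d_0$, Lemma 1(ii) gives $\rho(d,h)\to\beta_d^2$ uniformly in $h$. If $d_0<\infty$, then $\beta_{d_0}=0$. If $d_0=\infty$, then $\beta_d\to0$, because the martingale $m_d(X)$ converges to $m(X)$ in $\mathbf L_2$. In both cases $\rho_n^*\to0$. Hence each $d<d_0$ equals $d_n$ only finitely often, which settles the case $d_0=\infty$.

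If $d_0<\infty$, Lemma 1 also gives

$$
\rho_n^*\le n^{-4/(d_0+4)+o(1)},\qquad \rho(d,h)\ge n^{-4/(d_0+5)-o(1)}\quad\text{uniformly for }d>d_0.
$$

So $d_n>d_0$ only finitely often. □

To pass to the random criteria, let $T_d=n^{-1}\sum_{i\le n}\varepsilon_i^2w_d(X_i)$ and

$$
\gamma_n=\sup_{\Omega_n}\left\{\left|\frac{\hat\Delta_n-T_4}{\rho}-1\right|+\left|\frac{M_n-\sigma^2\mu}{\rho}-1\right|\right\}.
$$

LEMMA 2. $\gamma_n\preceq n^{-1/18}$.

This too is proved in the Appendix. By Markov's inequality it implies

$$
\mathbf P(\gamma_n>t)=O(n^{-r})\quad\text{for all }t,r>0, \tag{2.1}
$$

so $\gamma_n\to0$ almost surely by the Borel–Cantelli lemma. The main theorem follows.

THEOREM 2. *Almost surely, $\hat d\to d_0$ and $\bar d\to d_0$, whether $d_0$ is finite or infinite.*

PROOF. Neither $T_4$ nor $\sigma^2\mu$ depends on $(d,h)$, so subtracting them does not move the minimizers. When $\gamma_n<1$, both $(\hat d,\hat h)$ and $(\bar d,\bar h)$ therefore satisfy

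$$
\rho_n^*\le\rho(d,h)\le\frac{1+\gamma_n}{1-\gamma_n}\,\rho_n^*. \tag{2.2}
$$

Apply Theorem 1 along each sample path on which $\gamma_n\to0$. □

THEOREM 3. *Almost surely,*

$$
\frac{M_n(\hat d,\hat h)-\sigma^2\mu}{\Delta_n(d(n),h(n))-\sigma^2\mu}\to1
\qquad\text{and}\qquad
\frac{M_n(\bar d,\bar h)-\sigma^2\mu}{\Delta_n(d(n),h(n))-\sigma^2\mu}\to1.
$$

PROOF. The denominator is $\rho_n^*$. Each numerator lies between $(1-\gamma_n)\rho$ and $(1+\gamma_n)\rho$, evaluated at the selected pair. Now use (2.2). □

Together these statements contain Theorems 1 to 4 of [15].

**3. Some complements.** The proof also bounds the probability of a wrong choice. Suppose $d_0<\infty$. By Theorem 1, for large $n$ every pair with $\rho\le3\rho_n^*$ has $d=d_0$. Thus (2.1) and (2.2) give, for large $n$,

$$
\mathbf P(\hat d\ne d_0)\le\mathbf P(\gamma_n>1/2)=O(n^{-r})\quad\text{for every }r.
$$

The condition on $\beta_d$ in (G) is necessary. Neither lemma uses it, and without it the same proof shows that $\hat d\to\inf\{d:\beta_d=0\}$. This limit equals $d_0$ exactly when the condition holds.

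The centering of the kernels cannot be omitted either.

EXAMPLE. Let $m$ be linear with $d_0=5$, and let $\delta_n\log n\to\infty$. Keep all the assumptions, except that $\int\langle m',u\rangle K_5(u)\,du\ne0$. Lemma 2 still holds, since its proof uses centering only for $d\le4$. For $d=5$, formula (A.2) below shows that $D(x)(\hat m_5(x)-m(x))$ has mean of exact order $kh$ on $S_5$, while $\mathbf ED(x)^2=O(k^2)$. The Cauchy–Schwarz inequality gives $\rho(5,h)\ge cn^{-2/9}$ for some $c>0$. But $\rho(6,h)\preceq n^{-2/5}$, so by (2.2), $\hat d\ne5$ eventually.

**4. Discussion.** The proof in [15] compares each of the three criteria with an explicit sum of variance and squared bias. That requires identifying the leading terms of a random ratio and bounding the remainders in three separate expansions. Here the random criteria are compared directly with the exact risk, whose leading constant is never computed. A single deletion identity, (A.5), handles both of them. The random denominator needs only a lower bound, and no $U$-statistics arise.

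Rough bounds suffice because consecutive dimensions have rates that differ by a power of $n$, while the constants that depend on $d$ are $n^{o(1)}$ on $\Omega_n$. Smoothness is used for only one fixed dimension at a time. This is why we need no Hölder conditions, no second derivative of $f_d$ and no growth condition on the derivative bounds.

The method does not yield the explicit risk formula of [15]. Nor have we treated the supplementary results there on wider search ranges and estimated weights.

## APPENDIX

By the inequalities of Minkowski, Hölder and Jensen, bounds of the form $U\preceq t$ can be added, multiplied and passed through conditional expectations. A common bound also survives a maximum over $N\le n^c$ indices, since

$$\Big\|\max_i|U_i|\Big\|_p\le N^{1/q}\max_i\|U_i\|_q\quad\text{for every }q\ge p.$$

Because $d^2\le\delta_n\log n$, we have $c^d\preceq1$ and $c^{d^2}\preceq1$ for every constant $c>0$. In particular, $nh^d\preceq k\preceq nh^d$. For the same reason, $C^dh\to0$ uniformly on $\Omega_n$.

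We quote two classical inequalities, valid for $p\ge2$ with constants depending only on $p$ (Hall and Heyde [8], Theorems 2.12 and 2.10). Rosenthal's inequality, for independent centered $\xi_j$, is

$$\mathbf E\Big|\sum\xi_j\Big|^p\le c_p\Big\{\Big(\sum\mathbf E\xi_j^2\Big)^{p/2}+\sum\mathbf E|\xi_j|^p\Big\}.$$

Burkholder's inequality, for martingale differences $\xi_j$, is

$$\mathbf E\Big|\sum\xi_j\Big|^p\le c_p\,\mathbf E\Big(\sum\xi_j^2\Big)^{p/2}.$$

They are used in three forms.

(a) If the $\xi_j$ are independent and $\sum\mathbf E|\xi_j|^p\preceq k$ for each $p\ge2$, then $\sum(\xi_j-\mathbf E\xi_j)\preceq\sqrt k$.

(b) If the $\xi_j$ are martingale differences and $\sum\xi_j^2\preceq t^2$, then $\sum\xi_j\preceq t$.

(c) Let $F$ be a symmetric function of the sample and $F'$ a function of its first $n-1$ pairs. If $F-F'\preceq t$, then $F-\mathbf EF\preceq t\sqrt n$.

The first two are immediate, as $k\ge1$. The third is a moment version of the Efron–Stein inequality (compare [2]). To prove it, let $\xi_j$ be the $j$th increment of the Doob martingale of $F$, and let $F_j$ be $F'$ evaluated on the sample without its $j$th pair. Replacing $F$ by $F-F_j$ leaves $\xi_j$ unchanged. By symmetry, $\|\xi_j\|_p\le2\|F-F'\|_p$, and (b) applies.

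LEMMA 3. *Uniformly in $x\in S_d$, for an estimate computed from $n$, $n-1$ or $n-2$ observations:*

(i) $1/D(x)\preceq1/k$;

(ii) *for each fixed $d$,* $\ \hat m_d(x)-m_d(x)\preceq k^{-1/2}$.

PROOF. Put $Z_j=K_d((X_j-x)/h)$ and $\lambda=\sum\mathbf EZ_j$. For large $n$, only points of $S_d^+$ contribute, so

$$
(ah)^d\le\mathbf EZ_j\le(bh)^d,\qquad 0\le Z_j\le C^{d^2}. \tag{A.1}
$$

Thus $\lambda\preceq k\preceq\lambda$, and (a) gives $\sum Z_j-\lambda\preceq\sqrt k$. For every $z\ge0$,

$$\frac{\lambda}{1+z}\le2+\frac{4(z-\lambda)^2}{\lambda}.$$

Indeed, the first term suffices when $z\ge\lambda/2$, and the second is at least $\lambda$ otherwise. Taking $z=\sum Z_j$ proves (i).

For (ii), write $D(x)(\hat m_d(x)-m_d(x))=\sum\xi_j-m_d(x)$, where $\xi_j=Z_j(Y_j-m_d(x))$. By (A) and (A.1), $m_d(x)=O(1)$ and $\sum\mathbf E|\xi_j|^p=O(k)$. By (B) to (D),

$$
\begin{aligned}
\mathbf E\xi_j&=h^d\int K_d(u)\{m_d(x+hu)-m_d(x)\}f_d(x+hu)\,du\\
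&=h^{d+1}f_d(x)\int\langle m_d'(x),u\rangle K_d(u)\,du+O(h^{d+2}).
\end{aligned}\tag{A.2}
$$

The last integral vanishes, and $nh^{d+2}=O(\sqrt k)$. Hence (a) gives $\sum\xi_j-m_d(x)\preceq\sqrt k$. Multiply this by the bound (i). □

PROOF OF LEMMA 1. Given the covariates, $\hat m_d(x)$ has variance $\sigma^2\sum Z_j^2/D(x)^2$. We have $D(x)\le1+C^{d^2}+\sum_{j\ge2}Z_j$, and the right side is independent of $Z_1$. For $x\in S_d$, symmetry and Jensen's inequality therefore give

$$
\mathbf E\frac{\sum Z_j^2}{D(x)^2}\ge\frac{n\mathbf EZ_1^2}{(1+C^{d^2}+\lambda)^2}\ge\frac{n(ah)^d\int K_d^2}{\{1+C^{d^2}+n(bh)^d\}^2}.
$$

By Cauchy–Schwarz on the support of $K_d$, we have $\int K_d^2\ge(2C^d)^{-d}$. So the last ratio is at least $n^{-o(1)}/k$, uniformly on $\Omega_n$. A mean squared error is at least the variance, so $\rho\ge\sigma^2\mu\,n^{-o(1)}/k$. This is (i).

Part (ii) follows from Lemma 3(ii) and the triangle inequality

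$$|\sqrt\rho-\beta_d|\le\big\{\mathbf E(\hat m_d(X)-m_d(X))^2w_d(X)\big\}^{1/2}.\qquad\square$$

PROOF OF LEMMA 2. Put $s=k^{-1/2}$ if $d\le4$ and $\beta_d=0$, and $s=1$ otherwise. Then

$$
s/\rho\preceq n^{4/9}. \tag{A.3}
$$

For $d\ge5$ this follows from Lemma 1(i), because $k\le n^{4/9}$. For $d\le4$ with $\beta_d=0$ it follows in the same way, because $sk=\sqrt k\le n^{2/5}$. For $d\le4$ with $\beta_d>0$, Lemma 1(ii) keeps $\rho$ away from zero. As $1/2-4/9=1/18$, it remains to show that $\hat\Delta_n-T_4$ and $M_n-\sigma^2\mu$ approximate $\rho$ uniformly with error $\preceq s/\sqrt n$.

*Step 1: Deleting one observation.* We use the pairs numbered $n+1,\ldots,2n$ as test points. For $i\le2n$, let $\hat Y_i$ be the estimate at $X_i$ computed from the pairs numbered $\{1,\ldots,n\}\setminus\{i\}$, and let $D_i$ be its denominator. Put

$$
\omega_i=w_d(X_i),\qquad I_i=I(\omega_i>0),\qquad e_i=I_i(\hat Y_i-m(X_i)),
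$$

$$
g_i=\omega_i\{(Y_i-\hat Y_i)^2-\varepsilon_i^2\}=\omega_ie_i(e_i-2\varepsilon_i).
$$

For $i\ne n$, a prime denotes the same quantity computed with the $n$th pair deleted as well.

By (A), each of $Y_i$, $m(X_i)$ and $\varepsilon_i$ is $\preceq1$. Moreover,

$$e_i\preceq s,\qquad e_i'\preceq s.$$

When $s=1$, this holds because every estimate is bounded in absolute value by $Y^*=\max_{j\le n}|Y_j|\preceq1$. Otherwise $m(X_i)=m_d(X_i)$ almost surely on $\{\omega_i>0\}$, and Lemma 3(ii) applies conditionally on $X_i$.

For $i\ne n$, let $V_i=I_iK_d((X_n-X_i)/h)$ and $W_i=V_i/D_i$. Given $X_n$, the $V_i$ are independent, are at most $C^{d^2}$ and have means at most $(bh)^d$. So $\sum V_i\preceq k$, by (a) applied conditionally. Lemma 3(i) gives $\max_iI_i/D_i\preceq1/k$. Hence

$$
\sum_{i\ne n}W_i\preceq1,\qquad\sum_{i\ne n}W_i^2\preceq1/k\le s^2. \tag{A.4}
$$

Put $v_i=Y_n-m(X_i)$. The formula for adding one term to a weighted mean reads

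$$
e_i-e_i'=W_i(Y_n-\hat Y_i')=W_i(v_i-e_i'). \tag{A.5}
$$

Since $g_i-g_i'=\omega_i(e_i-e_i')(e_i+e_i'-2\varepsilon_i)$, it follows that

$$
g_i-g_i'=\omega_iW_i\big\{(v_i-e_i')(e_i+e_i')+2\varepsilon_ie_i'\big\}-2\omega_iW_iv_i\varepsilon_i.
$$

Sum this over $i<n$, or over $n<i\le2n$. The maximum absolute value of the expressions in braces is $\preceq s$, so by (A.4) the first terms have sum $\preceq s$. Given all the covariates and $Y_n$, the last terms are independent and centered. By (b) and (A.4), their sum is also $\preceq s$. Therefore

$$
\sum_{i<n}(g_i-g_i')\preceq s,\qquad\sum_{i>n}(g_i-g_i')\preceq s. \tag{A.6}
$$

*Step 2: Concentration.* Consider the symmetric functions of the sample

$$
G=\sum_{i\le n}g_i=n(\hat\Delta_n-T_d),\qquad H=\mathbf E\Big[\sum_{i>n}g_i\,\Big|\,\text{sample}\Big]=n(M_n-\sigma^2\mu).
$$

Let $G'=\sum_{i<n}g_i'$ and $H'=\mathbf E[\sum_{i>n}g_i'\mid\text{sample}]$. Neither involves the $n$th pair. By (A.6) and $g_n\preceq s$, both $G-G'$ and $H-H'$ are $\preceq s$. So (c) gives

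$$G-\mathbf EG\preceq s\sqrt n,\qquad H-\mathbf EH\preceq s\sqrt n.$$

Now $\mathbf EH=n\rho$. Also $\mathbf EG=\mathbf EH'$, since each is $n$ times the excess risk of an estimate based on $n-1$ pairs. Hence $\mathbf EG-n\rho=\mathbf E(H'-H)\preceq s$.

By (F), $T_d-T_4$ vanishes for $d\le4$. For $d\ge5$ it is an average of independent centered terms, so it is $\preceq n^{-1/2}=s/\sqrt n$ by (b). This use of a common weight for $d\le4$ is Zhang's device. Altogether,

$$
R(d,h):=\frac{|\hat\Delta_n-T_4-\rho|+|M_n-\sigma^2\mu-\rho|}{s}\preceq n^{-1/2}. \tag{A.7}
$$

*Step 3: All bandwidths at once.* We finish with a grid argument of the kind used by Härdle and Marron [9]. With $u_j=(X_j-x)/h$,

$$
\left|\frac{\partial\hat m_d(x)}{\partial\log h}\right|=\frac1{D(x)}\Big|\sum_j\langle u_j,K_d'(u_j)\rangle\,(Y_j-\hat m_d(x))\Big|\le2nC^{d^2}Y^*,
$$

and the same bound holds for $\hat m_{d(-i)}$. Thus $\hat\Delta_n$ and $M_n$ are Lipschitz in $\log h$, with constant at most a fixed multiple of $nC^{d^2}(1+Y^*)^2\preceq n$. Taking expectations gives a Lipschitz constant $\preceq n$ for $\rho$. Since $s$ does not depend on $h$ and $1/s\le\sqrt n$, the largest of the Lipschitz constants of the functions $R(d,\cdot)$ is $\preceq n^{3/2}$.

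For each $d$, take a grid of mesh $n^{-2}$ in $\log h$. There are $O(n^3)$ grid points in all, so (A.7) holds for the maximum over them. Moving to the nearest grid point changes $R$ by an amount whose supremum is $\preceq n^{-1/2}$. Therefore $\sup_{\Omega_n}R\preceq n^{-1/2}$, and by (A.3),

$$
\gamma_n\le\sup_{\Omega_n}\frac s\rho\cdot\sup_{\Omega_n}R\preceq n^{4/9-1/2}=n^{-1/18}.\qquad\square
$$

## REFERENCES

[1] AVELIN, B. and VIITASAARI, L. (2022). Concentration inequalities for leave-one-out cross-validation. arXiv:2211.02478.

[2] BOUCHERON, S., BOUSQUET, O., LUGOSI, G. and MASSART, P. (2005). Moment inequalities for functions of independent random variables. *Ann. Probab.* **33** 514–560.

[3] BOUSQUET, O. and ELISSEEFF, A. (2002). Stability and generalization. *J. Mach. Learn. Res.* **2** 499–526.

[4] CELISSE, A. and MARY-HUARD, T. (2015). Theoretical analysis of cross-validation for estimating the risk of the $k$-nearest neighbor classifier. arXiv:1508.04905.

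[5] CHENG, B. and TONG, H. (1992). On consistent nonparametric order determination and chaos. *J. Roy. Statist. Soc. Ser. B* **54** 427–449.

[6] DEVROYE, L. and WAGNER, T. J. (1979). Distribution-free performance bounds for potential function rules. *IEEE Trans. Inform. Theory* **25** 601–604.

[7] ERDŐS, L., KNOWLES, A. and YAU, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. *Ann. Henri Poincaré* **14** 1837–1926.

[8] HALL, P. and HEYDE, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic, New York.

[9] HÄRDLE, W. and MARRON, J. S. (1985). Optimal bandwidth selection in nonparametric regression function estimation. *Ann. Statist.* **13** 1465–1481.

[10] LEI, J. (2025). A modern theory of cross-validation through the lens of stability. arXiv:2505.23592.

[11] WAGER, S. (2019). Cross-validation, risk estimation, and model selection. arXiv:1909.11696.

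[12] YANG, Y. (2007). Consistency of cross validation for comparing regression procedures. *Ann. Statist.* **35** 2450–2473.

[13] YAO, Q. and TONG, H. (1994). On subset selection in non-parametric stochastic regression. *Statist. Sinica* **4** 51–70.

[14] ZHANG, P. (1990). Variable selection in nonparametric regression. Ph.D. dissertation, Dept. Statistics, Univ. California, Berkeley. (Cited through [15].)

[15] ZHANG, P. (1991). Variable selection in nonparametric regression with continuous covariates. *Ann. Statist.* **19** 1869–1882.
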